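\documentclass[amsthm]{elsart}
\usepackage{amsmath,amssymb}

\newcommand{\enc}[2]{\{\mkern-4.0mu\lvert\,#1\,\rvert\mkern-4.0mu\}_{#2}}
\newcommand{\closure}[1]{\overline{#1}}
\newcommand{\IT}{\mathcal{IT}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\rid}{\mathit{rid}}
\newcommand{\chisec}{\chi_{\mathit{secret}}}
\newcommand{\chimix}{\chi_{\mathit{mixed}}}
\newcommand{\chises}{\chi_{\mathit{session}}}
\newcommand{\chiio}{\chi_{\mathit{IO}}}

\begin{document}
\begin{frontmatter}

\title{A short proof of a corrected composition theorem for independent security protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Andova, Cremers, Gj{\o}steen, Mauw, Mj{\o}lsnes and Radomirovi\'c stated that two independent sets of security protocols can be verified separately, even when the first passes a secret to the second. We show by example that the printed statement needs a correction, and we give a short proof of the corrected theorem. The proof rests on one lemma about closed sets of terms and one induction along the trace.

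We work in the original model: variables hold nonces, secret long-term keys are never sent, and the two sets share no other parameter. Under the original hypotheses, the conclusion holds for every trace in which the intruder learns no value passed to a run with an untrusted participant. It holds for all traces if the second set is also verified with known inputs in such runs. Both results cover authentication as well as secrecy.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A large security protocol often begins by establishing a key and then hands that key to a second protocol. One would like to verify each part alone. Since the parts use the same network and may use the same long-term keys, this requires a composition theorem.

Andova et al.~\cite{ACG} base such theorems on \emph{independence}: no ciphertext sent by one part is used by the other. The central and most difficult result of their framework is the third theorem of~\cite[Section~3.2]{ACG}, which we call the \emph{secret-passing theorem}. Suppose that $\Pi_1$ keeps its output $c$ secret, that $\Pi_2$ keeps its input $d$ secret, and that the two are independent. The theorem asserts that a secrecy claim verified in isolation remains true when $c$ is supplied as $d$.

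As printed, this assertion is false. Consider the protocols
\begin{equation}
\label{eq:example}
P:\quad i\to r:\ \enc{c}{k(i,r)}
\qquad\qquad
Q:\quad
\begin{array}{l}
i\to r:\ \enc{n}{pk(r)}\\
r\to i:\ \enc{n}{d}\,.
\end{array}
\end{equation}
If all inputs $d$ are secret, $Q$ protects $n$. But a dishonest agent can run $P$ with the responder and so obtain a key which the responder will use in $Q$. He then replays an honest initiator's first message and decrypts the answer. The cause is that secrecy of $c$ is verified only for trusted runs, whereas $Q$ is verified with secret inputs in all runs.

The argument in~\cite{ACG} builds a bijection between the intruder knowledge in two traces. It maintains the bijection through each decryption by means of ten families of auxiliary sets, and then invokes a separate theorem on parallel composition. Related theorems have been proved by analysing paths in normal bundles~\cite{GT}, by constraint solving~\cite{CD}, by reduction to protocols that share no data~\cite{CC,ACD}, and through a typing theorem~\cite{HMB}.

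Our proof uses none of this machinery. We give each side its own intruder, who sees the messages of that side and is told certain nonces of the other. As long as the two intruders agree on atoms, whatever can be \emph{built} from the subterms they know is already closed under decryption. Cooperation therefore tells neither intruder anything new about his own side. An induction along the trace shows that they do agree on atoms.

The result is Theorem~\ref{thm:main}. It is proved in the model of~\cite{ACG}, under the tacit convention of that paper that no other parameter is shared. Part~(a) has the hypotheses of the printed theorem, less one independence assumption. It excludes only the traces in which the intruder learns the input of an untrusted run. The argument in~\cite{ACG} does not apply to those traces either, since its induction hypothesis says that no input is known. Part~(b) covers all traces, provided $\Pi_2$ is verified with known inputs allowed in untrusted runs.

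\subsection*{Overview of the paper}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:reasoning} contains the complete proof and derives results for absent, public and session inputs. The counterexample is checked in Section~\ref{sec:example}. Section~\ref{sec:related} compares our proof with earlier ones, and Section~\ref{sec:conclusion} concludes. References to~\cite{ACG} are to the arXiv version.

\section{Protocols and Their Semantics}
\label{sec:model}

The model is that of Cremers and Mauw~\cite{CM}, with the parameters added in~\cite{ACG}. We spell out the conventions on which the proof depends.

\subsection{Terms and intruder knowledge}

Terms are built from \emph{atoms} by pairing $(u,v)$ and encryption $\enc{u}{v}$. The atoms are agent names, long-term keys such as $pk(a)$, $sk(a)$ and $k(a,b)$, and nonces. A nonce either has the form $x\sharp\rid$ or belongs to the infinite set $\IT$ of intruder-generated nonces. The inverse $v^{-1}$ of a long-term key is a long-term key, and every other term is its own inverse. A term \emph{occurs} in $t$ if it is a subterm of $t$, key positions included. It occurs \emph{as content} if it can be reached without entering a key position. It occurs in a set if it occurs in some member.

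A set $K$ of terms is \emph{closed} if
\begin{gather*}
(u,v)\in K \Leftrightarrow u,v\in K,\qquad
u,v\in K\Rightarrow \enc{u}{v}\in K,\\
\enc{u}{v},\,v^{-1}\in K\Rightarrow u\in K.
\end{gather*}
The least closed superset of $T$ is $\closure{T}$.

The initial knowledge $M_0$ is the same for all protocol sets under consideration. It is closed, it contains the agent names and $\IT$, no other nonce occurs in it, and it contains the plaintext of each of its ciphertexts. The closure of the usual names, intruder nonces, public keys, compromised keys and certificates has these properties.

\subsection{Runs and traces}

A protocol assigns to each of its roles a list of labelled events. The list starts with \emph{create}, continues with \emph{send}, \emph{read} and \emph{claim} events, and finishes with \emph{end}. Each identifier in a role is a constant, a parameter or a variable.

A \emph{run} executes an initial part of a role. It has a unique identifier $\rid$ and an assignment $\rho$ of agents to roles. A constant $x$ has the value $x\sharp\rid$. Parameters receive their values at creation. A variable receives its value from the first read in which it occurs, and is not sent or claimed earlier. The run \emph{holds} all these values.

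A \emph{trace} $\alpha$ is a finite interleaving of runs in which every message read is known to the intruder at that moment. His knowledge $M(\alpha)$ after $\alpha$ is the closure of $M_0$ and the messages sent. We write $\Tr(\Pi)$ for the traces of a protocol set $\Pi$.

We adopt the two restrictions of~\cite[Section~3]{ACG}: variables and parameters hold only nonces, and long-term keys outside $M_0$ are never sent as content. The terms having no such key as content form a closed set. Hence
\begin{equation}
\label{eq:atoms}
\text{every atom of $M(\alpha)$ that is not a nonce lies in $M_0$.}
\end{equation}

\subsection{Trace restrictions}

Fix disjoint protocol sets $\Pi_1$ and $\Pi_2$. The runs of $\Pi_b$ form \emph{side} $b$. Let $\Pi_1'\subseteq\Pi_1$ consist of protocols whose completed runs have a value for $c$. Let $\Pi_2'\subseteq\Pi_2$ consist of protocols with parameter $d$ in every role. The value of $d$ in a run of $\Pi_2'$ is its \emph{input}. A run is \emph{trusted} if its $\rho$ names only trusted agents.

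Given a trace of $\Pi_1\cup\Pi_2$, let $N_b$ be the set of nonces outside $\IT$ that are values, on side $b$, of constants or of parameters other than the input.

\begin{defn}
\label{def:pass}
The trace \emph{passes $c$ to $d$} if
\begin{enumerate}
\item every run of $\Pi_2'$ is created after the end of a run of $\Pi_1'$, its \emph{supplier}, which has the same role, the same $\rho$, and the input as its value of $c$;
\item $N_1\cap N_2=\emptyset$.
\end{enumerate}
\end{defn}

The first condition follows from the restriction $\chiio$ of~\cite{ACG}. The second is automatic if the input is the only parameter. It is left tacit in~\cite{ACG}, but some such condition is needed even without inputs. Otherwise a role of $\Pi_2$ that publishes a parameter could be started on any secret of $\Pi_1$.

When $\Pi_2$ is verified alone, its inputs are described by a restriction.

\begin{defn}
An input is \emph{ideal} if it equals $d\sharp\rid$, where $\rid$ is the first run with that input. A trace of $\Pi_2$ satisfies $\chisec$ if all inputs are ideal. It satisfies $\chimix$ if every run of $\Pi_2'$ either has an ideal input, or is untrusted and has an input known to the intruder when the run is created.
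\end{defn}

The restriction $\chisec$ is that of~\cite{ACG}. Note that different runs may share an ideal input.

\subsection{Security properties}

A claim $\ell$ \emph{holds} in $\alpha$ if its statement is true for every trusted run that executes it. A \emph{secrecy} claim states that the claimed term is not in $M(\alpha)$. A claim is \emph{protocol-centric} if its truth depends only on the events of its own protocol and is invariant under bijective renaming of nonces. Data agreement, session uniqueness and (injective) synchronization are examples.

We write $\sat(\Pi,L;\chi)$ if every claim in $L$ holds in every trace of $\Pi$ that satisfies $\chi$, and we omit $\chi$ when there is no restriction. This is vacuous for claims that do not belong to $\Pi$.

\section{Reasoning about independent protocols}
\label{sec:reasoning}

\subsection{Independence}

\begin{defn}
A trace of $\Pi_1\cup\Pi_2$ is \emph{independent} if no ciphertext occurs both in a message sent by one side and in a term sent, read or claimed by the other.
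\end{defn}

Since variables and parameters hold nonces, $\Pi_1$ and $\Pi_2$ are independent under $\chi$ in the sense of~\cite{ACG} exactly when all their traces satisfying $\chi$ are independent.

The following lemma contains all that we need to know about cooperation between two intruders. It makes no mention of protocols. The index $b$ ranges over $\{1,2\}$.

\begin{lem}
\label{lem:glue}
Let $T_1,T_2$ be sets of terms such that no ciphertext occurs in both, and let $K_b\supseteq M_0\cup T_b$ be closed sets. Suppose that, for both $b$, every atom of $K_b$ that occurs in $T_b$ lies in $K_1\cap K_2$.

If $t\in\closure{M_0\cup T_1\cup T_2}$ and $t$ shares no ciphertext with $T_{3-b}$, then $t\in K_b$, and every nonce in $t$ occurs in $T_b$ or lies in $K_1\cap K_2$.
\end{lem}

\begin{proof}
Let $B_b$ be the set of terms of $K_b$ that occur in $T_b$. Let $G$ be the set of terms built from $M_0\cup B_1\cup B_2$ by pairing and encryption.

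We first prove the lemma for $t\in G$. The conclusion is preserved by pairing and encryption, so it suffices to check the pieces from which $t$ is built. It is clear for pieces in $M_0$ or $B_b$. A piece in $B_{3-b}$ contains no ciphertext and is therefore a tuple of atoms. These atoms belong to $B_{3-b}$, hence to $K_1\cap K_2$.

As $G$ contains $M_0\cup T_1\cup T_2$, it remains to show that $G$ is closed. Each of $M_0$, $B_1$ and $B_2$ contains the components of its pairs, so $G$ does too. Now let $\enc{u}{v}$ and $v^{-1}$ be in $G$. If the ciphertext was built from $u$ and $v$, or lies in $M_0$, then $u\in G$. Otherwise it lies in some $B_b$. Since $v^{-1}$ is an atom or equals $v$, it shares no ciphertext with $T_{3-b}$. By the previous paragraph $v^{-1}\in K_b$. Thus $u\in K_b$, and so $u\in B_b$.
\end{proof}

\subsection{Multi-protocol environments}

Fix an independent trace $\alpha$ that passes $c$ to $d$, with its sets $N_1$ and $N_2$. For a prefix of $\alpha$, let $M$ be the intruder knowledge, $S$ the set of inputs so far, and $T_b$ the set of messages sent by side $b$. The knowledge of the two local intruders is defined by
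\begin{align*}
X_1&=N_2\cap M, & K_1&=\closure{M_0\cup X_1\cup T_1},\\
X_2&=N_1\cap K_1, & K_2&=\closure{M_0\cup X_2\cup T_2}.
\end{align*}
Thus the second intruder is told a nonce of side 1 only when the first has found it. All these sets grow with the prefix, and $K_1,K_2\subseteq M$.

\begin{defn}
A prefix $\beta$ of $\alpha$ is \emph{separated} if, at every point of $\beta$ and for both $b$,
\begin{enumerate}
\item[(i)] every message read by side $b$ lies in $K_b$;
\item[(ii)] every nonce held by side $b$ lies in $N_b$, or in $K_1\cap K_2$, or, for $b=2$, in $S$.
\end{enumerate}
\end{defn}

The next lemma says that separation can fail only if side 2 is the first to leak an input.

\begin{lem}
\label{lem:separate}
Suppose that $S\cap K_2\subseteq K_1$ after every separated prefix. Then $\alpha$ is separated, and after $\alpha$ every term claimed by side $b$ that lies in $M$ lies in $K_b$.
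\end{lem}

\begin{proof}
We check that Lemma~\ref{lem:glue} applies after any separated prefix. Let $a$ be an atom of $K_b$ that occurs in $T_b$. If $a$ is not a nonce, it lies in $M_0$ by~\eqref{eq:atoms}. If it is a nonce, then side $b$ holds it. By~(ii), it lies in $K_1\cap K_2$ or is covered by one of the inclusions
\[
N_1\cap K_1\subseteq K_2,\qquad N_2\cap K_2\subseteq K_1,\qquad S\cap K_2\subseteq K_1.
\]
The first two hold by construction and the third by assumption. In all cases $a\in K_1\cap K_2$.

The empty prefix is separated. Extend a separated prefix by the next event, say of side $b$. If it is a read, its message lies in $M$ and shares no ciphertext with $T_{3-b}$. By Lemma~\ref{lem:glue} the message lies in $K_b$, and each of its nonces is already held by side $b$ or lies in $K_1\cap K_2$. So (i) and (ii) persist. A create event adds only nonces of $N_b\cup\IT$ and possibly an input. The other events read nothing and add no nonces.

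By induction $\alpha$ is separated. The last assertion is Lemma~\ref{lem:glue} applied to the claimed term.
\end{proof}

To obtain a trace of $\Pi_b$ alone, we replace the nonces in $X_b$ by intruder nonces. A map $s$ from nonces to nonces acts on terms and events by substitution. Let $\pi_b$ delete the events of the other side.

\begin{lem}
\label{lem:isolate}
Let $\beta$ be separated. Let $s$ fix $\IT$ and the constants of side $b$ pointwise, and send $X_b$ into $\IT$. Then $s(\pi_b\beta)\in\Tr(\Pi_b)$, and at every point the intruder of this trace knows $s(K_b)$.
\end{lem}

\begin{proof}
Consider any point of $\beta$. The terms $t$ with $s(t)\in\closure{M_0\cup s(T_b)}$ form a closed set, because $s$ commutes with pairing, encryption and inversion. This set contains $M_0\cup X_b\cup T_b$, and hence $K_b$. By~(i), every renamed message is therefore known when it is read. As $s$ fixes the constants, the renamed runs are runs of the same roles.
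\end{proof}

\subsection{Passing a secret}

Assume that every role of $\Pi_1'$ claims secrecy of $c$, and that every role of $\Pi_2'$ claims secrecy of $d$ before its first send or read. Let $L$ consist of these claims and one further claim $\ell$ of $\Pi_1\cup\Pi_2$. For a secrecy claim $\ell$, and sets that are independent under $\chiio$ and under $\chisec$, the statement printed in~\cite{ACG} is
\begin{equation}
\label{eq:printed}
\sat(\Pi_1,L)\wedge\sat(\Pi_2,L;\chisec)\ \Rightarrow\ \sat(\Pi_1\cup\Pi_2,\{\ell\};\chiio).
\end{equation}
We prove the following corrected form.

\begin{thm}
\label{thm:main}
Let $\ell$ be a secrecy claim or a protocol-centric claim, and assume $\sat(\Pi_1,L)$. Let $\alpha\in\Tr(\Pi_1\cup\Pi_2)$ be independent and pass $c$ to $d$. Then $\ell$ holds in $\alpha$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\sat(\Pi_2,L;\chisec)$, and no input of an untrusted run lies in $M(\alpha)$.
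\item[(b)] $\sat(\Pi_2,L;\chimix)$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that a trusted agent exists. Let $\chi$ be $\chisec$ in case~(a) and $\chimix$ in case~(b). Consider a separated prefix $\beta$. Every input was first held by side 1, so (ii) gives $S\setminus K_1\subseteq N_1$.

Let $s_b$ fix $\IT$ and the constants of side $b$. Let $s_2$ send each $x\in S\setminus K_1$ to $d\sharp\rid$, where $\rid$ is the first run with input $x$. In both maps, send every remaining nonce held in $\alpha$ to its own unused element of $\IT$. Since $d\sharp\rid$ is not a constant, $s_b$ is injective on the nonces held in $\alpha$. It also sends $X_b$ into $\IT$, so Lemma~\ref{lem:isolate} gives a trace $\beta^b=s_b(\pi_b\beta)$ of $\Pi_b$.

\emph{Step 1: the input $x$ of a trusted run is not in $K_1$.} The supplier is trusted and has ended, so it has claimed $s_1(x)$ secret in $\beta^1$. By $\sat(\Pi_1,L)$ and Lemma~\ref{lem:isolate}, $x\notin K_1$.

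\emph{Step 2: $\beta^2$ satisfies $\chi$.} Inputs outside $K_1$ become ideal. An input $x\in K_1$ goes only to untrusted runs, by Step~1. In case~(a) there is no such $x$, because $K_1\subseteq M(\alpha)$. In case~(b), if $x\in N_1$ then $s_2(x)\in\IT$. If $x\notin N_1$, then by~(ii) it was in $K_2$ when its supplier ended. Either way, $s_2(x)$ is known in $\beta^2$ when the receiving run is created.

\emph{Step 3: $S\cap K_2\subseteq K_1$.} Let $x\in S\setminus K_1$. Append to $\beta^2$ a new trusted run of $\Pi_2'$ with the ideal input $s_2(x)$, and execute it up to its claim for $d$. This requires no read and preserves $\chi$. By $\sat(\Pi_2,L;\chi)$ the intruder does not know $s_2(x)$, so $x\notin K_2$ by Lemma~\ref{lem:isolate}.

\emph{Step 4: conclusion.} By Step~3, Lemma~\ref{lem:separate} applies, and we may take $\beta=\alpha$. Let $\ell$ belong to $\Pi_b$. It holds in $\alpha^b$ by hypothesis, using Step~2 if $b=2$. If it is protocol-centric, it holds in $\alpha$, since $s_b$ agrees with a bijection on the finitely many nonces held in $\alpha$. If it is a secrecy claim, suppose that a trusted run claims a term $t\in M(\alpha)$. Then $t\in K_b$ by Lemma~\ref{lem:separate}, and $s_b(t)\in M(\alpha^b)$ by Lemma~\ref{lem:isolate}. This contradicts the claim in $\alpha^b$.
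\end{proof}

\subsection{Other kinds of input}

The theorems of~\cite{ACG} on parallel composition are the special case $\Pi_1'=\Pi_2'=\emptyset$.

\begin{cor}
If $\Pi_1$ satisfies a secrecy or protocol-centric claim, then the claim holds in every independent trace of $\Pi_1\cup\Pi_2$ with $N_1\cap N_2=\emptyset$.
\end{cor}

For public input, let $\Pi_1^*$ be obtained from $\Pi_1$ by sending $c$ just before the end of each role, in all protocols that establish $c$. No claims about $c$ or $d$ are needed here.

\begin{cor}
Suppose that every trace of $\Pi_1^*\cup\Pi_2$ whose inputs are known to the intruder at creation is independent. If $\Pi_1^*$ satisfies a secrecy claim $\ell$, then $\ell$ holds in every trace of $\Pi_1\cup\Pi_2$ that passes $c$ to $d$.
\end{cor}

\begin{proof}
Insert the additional send events into the trace. This only enlarges the intruder knowledge. The new trace is independent, and $S\subseteq T_1\subseteq K_1$ throughout. Hence Lemma~\ref{lem:separate} applies, and Step~4 with $b=1$ finishes the proof.
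\end{proof}

Finally, let $\Pi_1'=\{P\}$ and $\Pi_2'=\{Q\}$. Let $\chises$ be $\chisec$ together with the requirement that runs with equal inputs have the same $\rho$ and distinct roles. We assume directly the property of $P$ for which~\cite{ACG} uses session claims.

\begin{cor}
Suppose that, in every trace of $\Pi_1$, completed trusted runs of $P$ with equal values of $c$ have the same $\rho$ and distinct roles. Then Theorem~\ref{thm:main}(a) holds with $\chises$ in place of $\chisec$, for traces in which the runs of $Q$ are trusted and have distinct suppliers.
\end{cor}

\begin{proof}
Applying the assumption to $\beta^1$ shows that $\beta^2$ satisfies $\chises$. In Step~3, do not create a new run. Instead, advance a run with input $s_2(x)$ to its claim for $d$, unless it has already executed that claim.
\end{proof}

\begin{rem}
The case study in~\cite{ACG} has keys such as $h_1(d)$, whose arguments are nonces. The proofs above are unchanged if these are treated as long-term keys, and hence as atoms. One needs only that each variable receives its value at a position outside such arguments, and that substitution of nonces commutes with inversion and maps $M_0$ into itself.
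\end{rem}

\section{Runs with untrusted participants}
\label{sec:example}

We now check that the protocols~\eqref{eq:example} refute~\eqref{eq:printed}. Take $\Pi_1=\Pi_1'=\{P\}$ and $\Pi_2=\Pi_2'=\{Q\}$. The identifiers $c$ and $n$ are constants of the initiator and variables of the responder. Both roles of $P$ claim secrecy of $c$ before they end, and both roles of $Q$ begin by claiming secrecy of $d$. The claim $\ell$ is secrecy of $n$, made by the initiator after sending. The intruder knows the public keys, and he knows $sk(x)$ or $k(x,y)$ exactly when it involves an untrusted agent.

\subsection{The hypotheses hold}

Every trace is independent, since $P$ encrypts only with keys $k(x,y)$ and $Q$ only with public keys and nonces.

For secrecy we use a standard invariant~\cite{THG}. Let $Z$ be a set of atoms outside $M_0$. Call a term \emph{safe} if members of $Z$ occur in it as content only under keys whose inverses are in $Z$. The safe terms form a closed set that contains $M_0$ and misses $Z$. So $Z$ stays secret if all sent messages are safe.

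For $P$, let $Z$ consist of the keys $k(x,y)$ of trusted pairs and the constants of trusted runs. All sent messages are safe. A trusted responder reads a ciphertext under a key in $Z$. That ciphertext must come from a trusted initiator, so the responder's value of $c$ is in $Z$ as well.

For $Q$ under $\chisec$, let $Z$ consist of all inputs, the private keys of trusted agents, and the constants of trusted runs. A trusted initiator encrypts with a key whose inverse is in $Z$. An untrusted initiator sends no member of $Z$. Every responder encrypts with its input, which is in $Z$. So all sent messages are safe, and both premises of~\eqref{eq:printed} hold.

\subsection{The conclusion fails}

Let $a,b$ be trusted agents, let $e$ be untrusted, and let $z\in\IT$.
\begin{enumerate}
\item Agent $a$ completes the initiator role of $P$ with partner $b$, in run $1$.
\item In run $2$, $a$ starts $Q$ with partner $b$ and input $c\sharp1$. It sends $\enc{n\sharp2}{pk(b)}$ and claims that $n\sharp2$ is secret.
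\item The intruder delivers $\enc{z}{k(e,b)}$ to $b$, who completes the responder role of $P$ with partner $e$ and value $z$.
\item Agent $b$ starts the responder role of $Q$ with partner $e$ and input $z$. It reads $\enc{n\sharp2}{pk(b)}$ and sends $\enc{n\sharp2}{z}$.
\end{enumerate}
Each input is used once, after its supplier has ended, so the trace satisfies $\chiio$. Run $2$ is trusted, yet the intruder learns $n\sharp2$.

The original proof fails where it takes all inputs, before and after renaming, to be unknown to the intruder. The claims for $c$ give this only for trusted runs. Verifying $Q$ under $\chimix$, as Theorem~\ref{thm:main}(b) requires, exposes the attack.

\section{Related Work}
\label{sec:related}

\subsection{Disjoint encryption}

Guttman and Thayer~\cite{GT} introduced disjoint encryption as a condition for parallel composition, together with the idea of letting the intruder take over the other protocol. Their proof studies intruder paths in normal bundles. Cortier and Delaune~\cite{CD} treat tagged protocols with shared keys by constraint solving. Renaming foreign nonces to intruder nonces, and renaming inputs to $d\sharp\rid$, are both taken from~\cite{ACG}.

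Lemma~\ref{lem:glue} uses two classical ideas. One is that deducible terms are built from pieces extracted from messages, as in Paulson's operators \emph{synth} and \emph{analz}~\cite{Pau}. The other is to bound the intruder by a closed set, as with rank functions~\cite{Sch} and ideals~\cite{THG}. Here the pieces are supplied by the two local intruders, so the closed set can be written down at once and no derivation has to be inspected.

\subsection{Composition with shared secrets}

Ciob\^ac\u{a} and Cortier~\cite{CC} and Arapinis, Cheval and Delaune~\cite{ACD} compose a key exchange with a protocol that uses the key. They map traces of the composition to traces of protocols that share no data. Cremers, Pallas and Peltonen~\cite{CPP} obtain composition under dynamic corruption. Honest and compromised keys both figure in the work of Cheval, Cortier and Warinschi on key infrastructures~\cite{CCW}, and $\chimix$ is in the same spirit.

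The closest proof we know is that of Hess, M\"odersheim and Brucker~\cite{HMB}. They show that an execution projects onto its components unless some prefix leaks a shared secret, and Lemma~\ref{lem:separate} has this form. They first pass to well-typed attacks, and then split deductions by way of a restricted deduction relation on homogeneous terms. Terms common to the components must be public or among the designated secrets. In our proof Lemma~\ref{lem:glue} replaces the restricted relation, and invariant~(ii) accounts for nonces that cross between the sides without being designated in advance.

These later results cover features that we do not, such as equational theories, privacy properties and state, and part of their length is due to that generality. Our claim of simplicity concerns the theorem of~\cite{ACG} in its own model.

\section{Conclusion}
\label{sec:conclusion}

The secret-passing theorem is false as printed. In the original model, with no other shared parameter, it becomes true if one either excludes known inputs of untrusted runs or allows for them when verifying the second protocol. Both versions follow from three short lemmas, which also give the results on parallel composition and public input.

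We have not revisited the chaining theorems of~\cite[Section~3.3]{ACG}, which do not involve independence. Like~\cite{ACG}, we do not treat tickets: invariant~(ii) relies on variables holding nonces.

\end{document}
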